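# Packing Interdiction with a Reformulated $k$-optimal Follower: The Power of Three Flips

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-optimal follower hierarchy of Shi, Prokopyev and Ralphs bounds a bilevel problem by requiring only that no change of $k$ binary variables improve the follower's solution. The bounds therefore depend on the variables in which the follower's problem is written. We ask how strong a fixed level becomes under the best choice of variables. We consider interdiction of packing problems. A reformulation is any binary program, chosen before the profits and the leader's decision, whose convex hull has a nonnegative linear image equal to the follower's integer hull up to a factor $1-\varepsilon$.

We prove that every deterministic polynomial-time $\rho$-approximation algorithm for the follower yields a reformulation of size polynomial in the input and $1/\varepsilon$ in which every 3-optimal solution attains $(1-\varepsilon)\rho$ times the optimum. This holds for all nonnegative profits and all interdictions. For efficiently constructible reformulations with polynomially bounded denominators, no fixed level is stronger than level three. Ratio $1-\varepsilon$ is attainable in this fully polynomial sense exactly when the follower's problem has an FPTAS. This includes matching, where linear programming relaxations are known to fail.

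Both the number three and the slack $\varepsilon$ are needed. For a knapsack follower with $n$ items, ratio $1-\varepsilon$ at level two requires $n^{\Omega(1/\sqrt{\varepsilon})}$ variables for every small fixed $\varepsilon$. An exact reformulation needs exponentially many variables to have any positive ratio at a fixed level.

## 1 Introduction

In an interdiction problem, a leader removes some items and a follower then optimizes over those that remain. The main difficulty for exact methods is to express that the follower's response is optimal. Shi, Prokopyev and Ralphs [21] weaken this requirement to local optimality with respect to $k$ flips. They obtain a hierarchy of bounds, each fixed level of which is a mixed integer linear program (MILP) of polynomial size. They also prove that level two is exact for matroids.

For other followers a fixed level can be weak, and for a knapsack it can be arbitrarily weak. However, the number of flips between two solutions is a property of a formulation. Linear programming bounds are routinely strengthened by passing to new variables, and the same can be tried here. This paper addresses the resulting question:

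*If the follower's problem may be rewritten in new binary variables, without knowledge of the profits or of the leader's decision, how strong can a fixed level of the hierarchy be?*

### 1.1 Formal Setting

The follower chooses from a set $F\subseteq\{0,1\}^n$ with integer hull $P=\operatorname{conv}F$. Given profits $\beta\in\mathbb R^n_+$ and a leader's decision $x\in\{0,1\}^n$, let

$$\operatorname{opt}(\beta,x)=\max\{\beta y:\ y\in F,\ y\le \mathbf 1-x\},\qquad \operatorname{opt}(\beta)=\operatorname{opt}(\beta,\mathbf 0).$$

For a nonempty set $\mathcal X\subseteq\{0,1\}^n$ of leader's decisions, the interdiction problem is

$$\eta^*=\min_{x\in\mathcal X}\operatorname{opt}(\beta,x).\tag{INT}$$

We make two assumptions throughout.

**Assumption 1.** *$F$ is a packing set: if $y\in F$ and $y'\le y$ is binary, then $y'\in F$. Every unit vector belongs to $F$.*

**Assumption 2.** *$F$ has an encoding of length $\langle F\rangle\ge n$ from which membership in $F$ can be decided in polynomial time.*

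The second part of Assumption 1 only discards items that can never be used. Examples include knapsacks with one or several constraints, matchings, and edge sets of bipartite subgraphs. Assumption 1 implies that $P$ is down-closed in $\mathbb R^n_+$ and that $\max_j\beta_j\le\operatorname{opt}(\beta)\le n\max_j\beta_j$.

**Additional notation.** Juxtaposition of two vectors denotes their inner product. We write $[n]=\{1,\dots,n\}$, $e^j$ for a unit vector, $\mathbf 1_I$ for the characteristic vector of $I$, and $y(I)=\sum_{j\in I}y_j$. The positive and negative parts of $w$ are $w^+$ and $w^-$, so $w=w^+-w^-$. A point of a set of binary vectors is *$k$-optimal* for an objective if no point of the set within Hamming distance $k$ has strictly larger value. FPTAS stands for fully polynomial-time approximation scheme. All algorithms are deterministic.

### 1.2 Related Work

The hierarchy was introduced in [21]. Battista and Ralphs [2] extend it to general integer followers and relate it to intersection cuts. Local optimality had earlier been used to derive inequalities for single-level problems [14]. We are not aware of earlier work that optimizes the hierarchy over reformulations of the follower. Knapsack interdiction itself has a polynomial-time approximation scheme [5]. Our results instead concern the bounds of the hierarchy, and they hold for every set $\mathcal X$.

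The closest results in local search connect approximability with the quality of local optima. Khanna et al. [12] strengthen local search by changing its objective. Ausiello and Protasi [1] reduce approximable problems to problems with guaranteed local optima. In those approaches the objective or the search space may be redesigned after the weights are known. Here one feasible set must serve all profits and all interdictions, and the objective remains the follower's profit.

This requirement is the one imposed on extended formulations in linear programming [23]. They underlie the usual single-level reformulation by duality, and they have strong unconditional limits. The matching polytope has exponential extension complexity [18] and no fully polynomial-size relaxation scheme [3, 22]. Polynomial-size linear relaxations of maximum cut cannot improve on the factor two [13].

Our proofs use three known ideas. Simulating a circuit by local moves is standard in the complexity of local search [10, 20]. Approximation algorithms have been used to decompose or approximately project a point in [4, 11], and our polishing step is a variant of the approximate projection in [11]. Counting the directions that a neighborhood must contain comes from the study of exact neighborhoods and edge directions [17, 19].

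### 1.3 Overview

Section 2 defines reformulations and summarizes the results. Section 3 shows how to carry out a computation by improving moves of three flips. Section 4 proves the main theorem, its converse, and the consequences for bilevel problems. Section 5 proves the two lower bounds.

## 2 Bilevel Optimization With a Reformulated Follower

**Definition 1.** *Let $0\le\varepsilon<1$. An $\varepsilon$-reformulation of $F$ consists of a set $Q\subseteq\{0,1\}^N$, given by linear inequalities, and a matrix $\Pi\in\mathbb Q_+^{n\times N}$ such that*

$$(1-\varepsilon)P\subseteq\operatorname{conv}(\Pi Q)\subseteq P.$$

*It is exact if $\varepsilon=0$. Its size is the encoding length of the inequalities and of $\Pi$.*

Each new variable thus stands for a bundle of fractions of items, possibly empty. The reformulated follower maximizes $\beta\Pi z$ over

$$Q(x)=\{z\in Q:\ \Pi z\le\mathbf 1-x\}.$$

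Let $\widetilde{\mathcal R}_k(x)$ be the set of $k$-optimal points of $Q(x)$. Level $k$ of the hierarchy of [21], applied to this follower, is

$$\tilde\eta_k=\min\{\beta\Pi z:\ x\in\mathcal X,\ z\in\widetilde{\mathcal R}_k(x)\}.\tag{INT$_k$}$$

Suppose that $\mathcal X$ is given by linear inequalities. After denominators are cleared, the formulations in [21, Section 4] express (INT$_k$) as an MILP whose size is polynomial in that of the reformulation, for fixed $k$.

**Definition 2.** *The level-$k$ ratio of a reformulation is the largest $r\in[0,1]$ such that $\beta\Pi z\ge r\cdot\operatorname{opt}(\beta,x)$ for all $\beta\in\mathbb R^n_+$, all $x\in\{0,1\}^n$ and all $z\in\widetilde{\mathcal R}_k(x)$.*

**Proposition 1.** *If the level-$k$ ratio is at least $r>0$, then $r\eta^*\le\tilde\eta_k\le\eta^*$. Moreover, every optimal leader's decision $\tilde x$ of* (INT$_k$) *satisfies $\operatorname{opt}(\beta,\tilde x)\le\eta^*/r$.*

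*Proof.* Since $\mathbf 0\in\operatorname{conv}(\Pi Q)$ and $\Pi\ge0$, some $z\in Q$ has $\Pi z=\mathbf 0$. Hence $Q(x)$ and $\widetilde{\mathcal R}_k(x)$ are nonempty for every $x$. For $z\in Q(x)$, the point $\Pi z$ is a convex combination of points of $F$ that avoid the interdicted items. So $\beta\Pi z\le\operatorname{opt}(\beta,x)$, which gives $\tilde\eta_k\le\eta^*$. Definition 2 gives $\tilde\eta_k\ge r\cdot\operatorname{opt}(\beta,\tilde x)\ge r\eta^*$. ■

The following instance will be used for both lower bounds.

**Example 1.** Let $F_t$ be the knapsack of capacity $t$ with a large item $0$ of weight $t$ and small items $1,\dots,2t$ of weight one. Thus $n=2t+1$. Every point of its integer hull satisfies

$$y_0+y_j\le1\quad\forall j\in[2t],\qquad y([2t])\le t.\tag{1}$$

Give profit $M>t$ to the large item and profit one to the others. Any set of $t$ small items is $t$-optimal in the original variables, while the optimum is $M$. The original formulation therefore has ratio zero at every level $k\le t$. ■

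Our results are as follows.

- Level three matches any polynomial-time approximation algorithm for the follower, up to a factor $1-\varepsilon$ (Theorem 1).
- For efficiently constructible reformulations with polynomially bounded denominators, all fixed levels $k\ge3$ have the same power, which we characterize (Theorem 2).
- Exact reformulations of Example 1 of subexponential size have ratio zero at every fixed level (Theorem 3).
- Levels one and two cannot attain ratio $1-\varepsilon$ on Example 1 with size polynomial in $n$ and $1/\varepsilon$ (Theorem 4).

For one fixed $\beta$, an algorithm can of course be written into an MILP as a circuit with input $x$. This is not possible in Definition 1, because the inequalities of $Q$ contain neither $\beta$ nor $x$. A guess of $\beta$ could be stored in $z$, but no constraint can force it to be correct. In our construction, local optimality forces it to be nearly correct.

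## 3 Three-Flip Formulations of Exchange Systems

We first consider systems whose state may change completely in one transition, provided that the follower's holdings change in at most two items.

**Definition 3.** *An exchange system consists of:*

- *a set $\Sigma$ of binary strings of a common length, called states;*
- *a position map $v:\Sigma\to\{0,\dots,L\}^n$;*
- *a finite set $W\subseteq\mathbb Z^n\setminus\{\mathbf 0\}$ of trades, each with at most one positive and at most one negative entry;*
- *a partial map $\tau:\Sigma\times W\to\Sigma$ with $v(\tau(\sigma,w))=v(\sigma)+w$.*

*A trade $w$ is offered at $\sigma$ if $\tau(\sigma,w)$ is defined. Given $\beta\ge0$ and $A\subseteq[n]$, a state $\sigma$ is $(\beta,A)$-stable if $\operatorname{supp}v(\sigma)\subseteq A$ and no trade $w$ offered at $\sigma$ has $\operatorname{supp}w\subseteq A$ and $\beta w>0$.*

A Boolean circuit *describes* the system if, on input $\sigma$, it has output wires for the following data: whether $\sigma\in\Sigma$; whether $v_j(\sigma)=l$, for each $j$ and $l$; whether $w$ is offered, for each $w$; and the bits of each $\tau(\sigma,w)$. Gates have at most two arguments. We number the $m$ wires so that the inputs come first and each gate follows its arguments. The vector of all wire values is denoted by $\operatorname{tr}(\sigma)\in\{0,1\}^m$.

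**Proposition 2.** *Let a circuit with $m$ wires describe an exchange system, and let $C>|W|$ be an integer. In time polynomial in $m,n,L$ and $C$, one can construct a binary program $Q$ and a matrix $\Pi_0\ge0$ with the following properties.*

*(i) $v(\Sigma)\subseteq\Pi_0Q\subseteq\operatorname{conv}v(\Sigma)$. Given a state, a point of $Q$ that maps to its position can be computed in the same time.*

*(ii) If $\beta\ge0$, $A\subseteq[n]$, and $z$ is 3-optimal for $\beta\Pi_0$ in $\{z\in Q:\operatorname{supp}(\Pi_0z)\subseteq A\}$, then*

$$\beta\Pi_0z\ \ge\ \Big(1-\frac{|W|}{C}\Big)\min\{\beta v(\sigma):\ \sigma\text{ is }(\beta,A)\text{-stable}\}.$$

*The entries of $\Pi_0$ are multiples of $1/(C(2m+2))$, and each column has at most two nonzero entries.*

*Proof.* The program consists of $C$ identical units. We first describe one unit.

*Variables.* A unit has two arrays $f,g\in\{0,1\}^m$. It has a register $(u_{j0},\dots,u_{jL})$ for each item $j$, in which exactly one variable equals one; let $\bar u_j=\sum_l l\,u_{jl}$. It also has markers $\mu_{wh}$ for $w\in W$ and $0\le h\le2m$, at most one of which equals one.

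*Feasible points.* These are of two kinds.

- **At rest.** No marker is on, $f=\operatorname{tr}(\sigma)$ for some $\sigma\in\Sigma$, and $\bar u=v(\sigma)$. The array $g$ is arbitrary.
- **In transit along $w$, at stage $h$.** The marker $\mu_{wh}$ is on. For some $\sigma\in\Sigma$ at which $w$ is offered, we have $\bar u=v(\sigma)-w^-$. With $\sigma'=\tau(\sigma,w)$, the arrays satisfy:
  - if $h\le m$, then $f=\operatorname{tr}(\sigma)$ and $g_i=f_i$ for $i\le h$;
  - if $h>m$, then $g=\operatorname{tr}(\sigma)$, $f_i=\operatorname{tr}_i(\sigma')$ for $i\le h-m$, and $f_i=g_i$ for $i>h-m$.

Note that $v(\sigma)-w^-\ge0$, because $v(\sigma)$ and $v(\sigma)+w$ are nonnegative.

For a fixed setting of the markers, these requirements are a conjunction of conditions on at most three variables each. Indeed, an array equals $\operatorname{tr}(\sigma)$ for some state exactly when it satisfies all gate equations and its membership wire equals one. Whether $w$ is offered is read from one wire. Each register variable must equal a specified wire or zero. The requirement on the first $h-m$ entries of $f$ says that the input wires among them equal the wires of $g$ carrying $\tau(\sigma,w)$, and that the others satisfy their gate equations.

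Write these conditions as clauses. Impose a clause of the transit case by requiring its literals to sum to at least $\mu_{wh}$. Impose a clause of the rest case by requiring them to sum to at least $1-\sum_{w,h}\mu_{wh}$. This gives polynomially many linear inequalities.

*Position.* Let $\theta_h=(h+1)/(2m+2)$. Define the position of a unit as

$$\bar u+\sum_{w,h}\mu_{wh}\big(\theta_hw^++(1-\theta_h)w^-\big).$$

This is a linear function with nonnegative coefficients. It equals $v(\sigma)$ at rest and $v(\sigma)+\theta_hw$ in transit.

*Moves.* Each of the following moves preserves feasibility, flips at most three variables, and changes the position by $\pm w/(2m+2)$.

1. From rest at $\sigma$, with $w$ offered, turn on $\mu_{w0}$ and subtract $w^-$ from the registers. At most one register changes, which takes two flips. This move can be reversed from any point at stage $0$.
2. From stage $h<m$, advance the marker and set $g_{h+1}=f_{h+1}$. To go back from stage $h+1$, move only the marker.
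3. From stage $h$ with $m\le h<2m$, advance the marker and set $f_{h-m+1}=\operatorname{tr}_{h-m+1}(\sigma')$. To go back from stage $h+1$, move the marker and reset this entry to $g_{h-m+1}$. The two descriptions meet at stage $m$, where $f=g=\operatorname{tr}(\sigma)$.
4. From stage $2m$, where $f=\operatorname{tr}(\sigma')$, turn off the marker and add $w^+$ to the registers. The unit is then at rest at $\sigma'$.

Thus a resting unit can start every offered trade, and a unit in transit can always move both forward and backward.

*The program.* Take $C$ units and let $\Pi_0z$ be their average position. For each $w\in W$, add the inequality stating that at most one unit is in transit along $w$. Property (i) follows, using points at which all units rest at the same state.

For (ii), note that every unit's position is supported in $A$. A unit in transit lies in the interior of a segment with nonnegative endpoints, so the whole segment is supported in $A$. Its forward and backward moves are therefore both feasible, and 3-optimality gives $\beta w=0$ for its trade $w$.

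Suppose that a resting unit is at an unstable state. It is offered a trade $w$ supported in $A$ with $\beta w>0$. No unit is in transit along this $w$, so starting the trade is feasible and improving. This is a contradiction. Hence all resting units are stable. There are at least $C-|W|$ of them, and the other units contribute nonnegative profit. ■

## 4 The Third Level of the Hierarchy

**Theorem 1.** *Let $\mathcal A$ be an algorithm that, given $\beta\in\mathbb Z^n_+$, returns a rational point $\mathcal A(\beta)\in P$ with $\beta\mathcal A(\beta)\ge\rho\operatorname{opt}(\beta)$. For every $\varepsilon\in(0,1)$, the set $F$ has an $\varepsilon$-reformulation with level-3 ratio at least $(1-\varepsilon)\rho$.*

*The reformulation and a point of $Q$ can be computed in time polynomial in $\langle F\rangle$, $1/\varepsilon$, and a given bound on the running time of $\mathcal A$ on vectors with entries $O(n^6/\varepsilon^2)$. The entries of $\Pi$ have a common denominator bounded by such a polynomial.*

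We may assume that $\rho\ge1/n$, by letting $\mathcal A$ return the best single item whenever that is better.

The idea is to let the follower's holdings exceed a sum of stored solutions by a small Euclidean distance. The excess vector acts as a list of prices. If these prices are not nearly proportional to $\beta$, some trade of two items is profitable. If they are, then $\mathcal A$ has been run on nearly the right objective.

### 4.1 The Exchange System

Set

$$B=\lceil33n^3/\varepsilon\rceil,\qquad R=B^2+1,\qquad K=\lceil3nR/\varepsilon\rceil,\qquad L=K+R.$$

The trades are

$$W=\{e^i:\ i\in[n]\}\cup\{ae^i-be^j:\ i\ne j,\ a,b\in[B]\}.$$

A *label* is either a point of $F$, standing for itself, or a vector $\xi\in\{0,\dots,R\}^n$, standing for $\mathcal A(\xi)$. One bit records which kind it is. A *state* consists of a position $v\in\{0,\dots,L\}^n$ and $K$ labels, standing for points $s^1,\dots,s^K\in P$, such that

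$$\|\nu\|_2\le R,\qquad\text{where}\quad p=\sum_{l=1}^Ks^l\quad\text{and}\quad\nu=(v-p)^+.$$

We have $v\le p+\nu$ and $\|\nu\|_1\le nR$. By Assumption 1, it follows that

$$v\in(K+nR)P.\tag{2}$$

To *polish* a state, repeat the following step. If replacing some label by the vector $\lfloor\nu\rfloor$ decreases $\|\nu\|_2^2$ by at least one, make the first such replacement and update $p$ and $\nu$. The process stops after at most $R^2$ replacements and leaves $v$ unchanged.

To define $\tau(\sigma,w)$, first polish $\sigma$, and let $p$ be the resulting sum. The trade $w$ is offered if

$$v+w\ge0\qquad\text{and}\qquad\|(v+w-p)^+\|_2\le R.$$

The new state has position $v+w$ and the polished labels. Its position is at most $K+R=L$ in every coordinate, as required.

All these operations take polynomial time in the parameters of Theorem 1. A circuit describing the system can therefore be constructed in polynomial time.

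### 4.2 Stable States

We use the following inequality, valid for all $u,d\in\mathbb R^n$:

$$\|(u+d)^+\|_2^2\le\|u^++d\|_2^2=\|u^+\|_2^2+2u^+d+\|d\|_2^2.\tag{3}$$

It holds because $(u+d)^+\le(u^++d)^+$.

**Lemma 1.** *After polishing, $\nu v\ge K(\rho\operatorname{opt}(\nu)-2n)$.*

*Proof.* Let $s=\mathcal A(\lfloor\nu\rfloor)$. Then

$$\nu s\ge\lfloor\nu\rfloor s\ge\rho\operatorname{opt}(\lfloor\nu\rfloor)\ge\rho\operatorname{opt}(\nu)-n.$$

Replacing $s^l$ by $s$ does not decrease $\|\nu\|_2^2$ by one or more. Applying (3) with $u=v-p$ and $d=s^l-s$ gives $2\nu(s^l-s)+n>-1$. Hence $\nu s^l\ge\nu s-n$. Sum over $l$, and note that $\nu v\ge\nu p$ because $v>p$ on the support of $\nu$. ■

**Lemma 2.** *Let $\beta\ge0$, $x\in\{0,1\}^n$ and $A=\{j:x_j=0\}$. The position $v$ of every $(\beta,A)$-stable state satisfies*

$$\beta v\ge(1-\varepsilon/3)\,K\rho\operatorname{opt}(\beta,x).$$

*Proof.* Set $\beta$ to zero outside $A$. This affects neither stability nor the claim, and now $\operatorname{opt}(\beta,x)=\operatorname{opt}(\beta)$. The case $\beta=\mathbf 0$ is trivial, so we normalize to $\|\beta\|_1=1$. Let $\nu$ be the excess after polishing. Since $\nu\le v$, it is supported in $A$.

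If $\|\nu\|_2\le R-1$, then every trade $e^i$ is offered by (3), and one of them contradicts stability. Hence $\|\nu\|_1\ge\|\nu\|_2\ge B^2$. Put $\hat\nu=\nu/\|\nu\|_1$ and

$$\delta=\|(\beta-\hat\nu)^+\|_1=\|(\hat\nu-\beta)^+\|_1.$$

We claim that $\delta\le3n/B$. Otherwise there are distinct $i,j\in A$ with $B(\beta_i-\hat\nu_i)>3$ and $B(\hat\nu_j-\beta_j)>3$. We can then choose $a,b\in[B]$ with

$$B\hat\nu_i+1\le b\le B\beta_i-1,\qquad B\beta_j+1\le a\le B\hat\nu_j-1.$$

The trade $w=ae^i-be^j$ satisfies

$$B\,\beta w\ge(b+1)a-(a-1)b=a+b,$$

$$B\,\hat\nu w\le(b-1)a-(a+1)b=-(a+b).$$

The second inequality gives $\nu w\le-B(a+b)$, whereas $\|w\|_2^2\le B(a+b)$. By (3),

$$\|(v+w-p)^+\|_2\le\|\nu\|_2\le R.$$

Also $v_j\ge\nu_j\ge B^2\hat\nu_j\ge2B\ge b$. Thus $w$ is offered and $\beta w>0$, contradicting stability. This proves the claim.

Since $\|v\|_\infty\le2K$, we have $\beta v\ge\hat\nu v-2\delta K$. Moreover, $\operatorname{opt}(\hat\nu)\ge\operatorname{opt}(\beta)-\delta$. Dividing the inequality of Lemma 1 by $\|\nu\|_1\ge B^2$, we obtain

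$$\beta v\ge K\Big(\rho\operatorname{opt}(\beta)-3\delta-\frac{2n}{B^2}\Big)\ge K\Big(\rho\operatorname{opt}(\beta)-\frac{11n}{B}\Big).$$

Finally, $\rho\operatorname{opt}(\beta)\ge1/n^2$ and $11n/B\le\varepsilon/(3n^2)$. ■

*Proof of Theorem 1.* Apply Proposition 2 with $C=\lceil3|W|/\varepsilon\rceil$, and let $\Pi=\Pi_0/(K+nR)$. By (2), $\Pi Q\subseteq P$. For $s\in F$, the position $Ks$ together with $K$ labels $s$ is a state. Hence $\frac{K}{K+nR}F\subseteq\Pi Q$, where $\frac K{K+nR}\ge1-\varepsilon/3$. So $(Q,\Pi)$ is an $\varepsilon$-reformulation. The choice $s=\mathbf 0$ supplies a point of $Q$.

For $z\in Q$, the constraint $\Pi z\le\mathbf 1-x$ says exactly that $\Pi_0z$ is supported in $A=\{j:x_j=0\}$. Proposition 2(ii) and Lemma 2 show that every $z\in\widetilde{\mathcal R}_3(x)$ satisfies

$$\beta\Pi z\ge(1-\varepsilon/3)^3\rho\operatorname{opt}(\beta,x)\ge(1-\varepsilon)\rho\operatorname{opt}(\beta,x).$$

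The entries of $\Pi$ have common denominator $C(2m+2)(K+nR)$. ■

**Remark 1.** If $\mathcal A$ returns points of $F$, then a 3-optimal solution also yields a good integer response. Take any resting unit and remove the interdicted items from its stored solutions. Since $v\le p+\nu$, the best of these solutions and of the available single items has profit at least $\beta v/(K+nR)$. By Lemma 2, this is at least $(1-\varepsilon)\rho\operatorname{opt}(\beta,x)$. ■

### 4.3 Higher Levels

Consider a class of followers and a ratio $\rho=\rho(F)\in(0,1]$.

**Definition 4.** *A level-$k$ scheme with ratio $\rho$ is an algorithm that, given $F$ and $\varepsilon\in(0,1)$, runs in time polynomial in $\langle F\rangle$ and $1/\varepsilon$ and returns an $\varepsilon$-reformulation with level-$k$ ratio at least $(1-\varepsilon)\rho$. It also returns a point of $Q$ and a common denominator of the entries of $\Pi$, written in unary.*

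**Theorem 2.** *The following statements are equivalent.*

*(i) Given $F$, rational $\beta\ge0$ and $\varepsilon\in(0,1)$, a point $y\in P$ with $\beta y\ge(1-\varepsilon)\rho\operatorname{opt}(\beta)$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

*(ii) There is a level-3 scheme with ratio $\rho$.*

*(iii) There is a level-$k$ scheme with ratio $\rho$ for some fixed $k$.*

*For $\rho=1$, these statements hold if and only if the follower's problem has an FPTAS.*

*Proof.* Theorem 1, applied with accuracy $\varepsilon/2$ both in the algorithm and in the reformulation, shows that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii) and let $\beta\ne\mathbf 0$. Put $\lambda=n/(\varepsilon\max_j\beta_j)$ and $\beta'=\lfloor\lambda\beta\rfloor$. Then

$$\operatorname{opt}(\beta')\ge\lambda\operatorname{opt}(\beta)-n\ge(1-\varepsilon)\lambda\operatorname{opt}(\beta),\qquad\operatorname{opt}(\beta')\le n^2/\varepsilon.\tag{4}$$

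Run $k$-flip local search for $\beta'\Pi$ from the given point of $Q$. If $D$ is the common denominator, each step gains at least $1/D$. There are therefore at most $Dn^2/\varepsilon$ steps, each examining at most $(N+1)^k$ points. The final point $y=\Pi z\in P$ satisfies

$$\beta y\ge\beta'y/\lambda\ge(1-\varepsilon)^2\rho\operatorname{opt}(\beta).$$

Replacing $\varepsilon$ by $\varepsilon/2$ gives (i).

For $\rho=1$, an FPTAS gives (i). Conversely, assume (i) and define $\beta'$ as above. For any $x$, run (i) with accuracy $\varepsilon/(2n^2)$ after setting the profits of interdicted items to zero. By (4), rounding the value up gives $\operatorname{opt}(\beta',x)$ exactly. Now interdict items one at a time as long as this value does not drop. When no further item can be interdicted, the remaining items form an optimal solution for $\beta'$. By (4), this solution is $(1-\varepsilon)$-optimal for $\beta$. ■

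### 4.4 Consequences for Bilevel Problems

We apply Theorem 1 and Proposition 1 with the knapsack FPTAS [9], the matching algorithm [6], and the derandomized maximum cut algorithm [8, 16].

**Corollary 1.** *The following reformulations work for all $\beta\ge0$ and all $\mathcal X$.*

*(i) For a knapsack or matching follower, a reformulation of size polynomial in $\langle F\rangle$ and $1/\varepsilon$ gives $(1-\varepsilon)\eta^*\le\tilde\eta_3\le\eta^*$.*

*(ii) For a follower who selects a bipartite subgraph, a reformulation of polynomial size gives $0.878\,\eta^*\le\tilde\eta_3\le\eta^*$.*

For matchings, neither the original hierarchy nor linear programming achieves (i). In a path with $2h+1$ edges of unit profit, the $h$ even-numbered edges form a $2h$-optimal matching. The original hierarchy thus needs level $\Omega(1/\varepsilon)$. For the complete graph on $n_0$ vertices and $2/n_0\le\varepsilon\le1$, every polytope between $P$ and $(1+\varepsilon)P$ has extension complexity at least $\binom{n_0}{c/\varepsilon}$, for an absolute constant $c>0$ [22].

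The comparison for (ii) is similar. For each fixed $\delta>0$, a profit-independent linear relaxation of maximum cut with gap below $2-\delta$ has size at least $2^{n_0^{c(\delta)}}$, where $c(\delta)>0$ [13]. On these followers, 3-optimality gives bounds that dualizing a polynomial-size, profit-independent relaxation cannot guarantee.

The experiments in [21] also include followers with several knapsack constraints. With two or more constraints there is no FPTAS unless $\mathrm P=\mathrm{NP}$ [15]. Under that hypothesis, Theorem 2 excludes a scheme with ratio one at every fixed level. For a fixed number of constraints and fixed $\varepsilon$, the algorithm of [7] and Theorem 1 still give ratio $1-\varepsilon$ at level three in polynomial size.

The leader's objective need not be the negative of the follower's. The next statement is a counterpart, for followers with an FPTAS, of the exactness theorem for matroids in [21].

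**Corollary 2.** *Suppose that the follower's problem has an FPTAS. Let $\alpha^1,\alpha^2,\beta\in\mathbb Z^n$ with $\beta\ge\mathbf 1$. The leader maximizes $\alpha^1x+\alpha^2y$ over $x\in\mathcal X$, where $y$ is an optimal response and ties are resolved either optimistically or pessimistically.*

*There are profits $\beta'$ and a reformulation of size polynomial in $\langle F\rangle$, $\|\alpha^2\|_1$ and $\|\beta\|_1$ with the following property. With $\widetilde{\mathcal R}_3$ taken for $\beta'$, the value of*

$$\max\{\alpha^1x+\alpha^2\Pi z:\ x\in\mathcal X,\ z\in\widetilde{\mathcal R}_3(x)\}$$

*is within $1/4$ of the bilevel optimum, and each of its optimal leader's decisions is optimal for the bilevel problem.*

*Proof.* Let $M=\|\alpha^2\|_1+1$ and $\beta'=M\beta\pm\alpha^2\ge\mathbf 1$, with the plus sign in the optimistic case. The optimal responses for $\beta'$ are exactly the optimal responses for $\beta$ that obey the tie rule. For each $x$ they share one value of $\alpha^2y$, which we call $\psi(x)$.

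Take a reformulation with level-3 ratio at least $1-1/(4M\|\beta'\|_1)$. For $z\in\widetilde{\mathcal R}_3(x)$, write $\Pi z$ as a convex combination of feasible responses to $x$. Each suboptimal response loses at least one unit of $\beta'$, so these responses have total weight at most $1/(4M)$. Hence $|\alpha^2\Pi z-\psi(x)|<1/4$. Both claims follow because $\alpha^1x+\psi(x)$ is an integer. ■

## 5 Lower Bounds for Reformulations

We now show, using the knapsack $F_t$ of Example 1, that Theorem 1 fails for exact reformulations and fails at level two. Both results are unconditional. They hold even if $Q$ is an arbitrary subset of $\{0,1\}^N$, and they use only $x=\mathbf 0$.

### 5.1 Exact Reformulations

**Theorem 3.** *If an exact reformulation of $F_t$ has positive level-$k$ ratio, then $(2N+1)^k\ge\binom{2t}{t}$. This remains true if $\Pi$ may have negative entries.*

*Proof.* Let $\beta=Me^0+\mathbf 1_{[2t]}$, with $M>t$ so large that $t/M$ is below the ratio. For each $I\subseteq[2t]$ with $|I|=t$, the vertex $\mathbf 1_I$ of $P$ equals $\Pi z^I$ for some $z^I\in Q$. This point has value $t$, so it is not $k$-optimal.

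Let $z^I+d^I$ be a better point within distance $k$, and let $y\in P$ be its image. By (1), $\beta y>t$ implies $y_0>0$, and hence $y_j<1$ for every $j\in I$. The negative entries of $\Pi d^I=y-\mathbf 1_I$ are therefore exactly those indexed by $I$. So the vectors $d^I$ are distinct. There are at most $(2N+1)^k$ vectors in $\{-1,0,1\}^N$ with at most $k$ nonzero entries. ■

### 5.2 Levels One and Two

Every 2-optimal point is 1-optimal, so it suffices to treat level two. The proof uses the fact that two flips can only compare the values of two variables. They cannot distinguish the true objective from one in which all values are raised to a power.

**Theorem 4.** *Let $0<\varepsilon\le10^{-4}$. If a reformulation of $F_t$ has level-2 ratio at least $1-\varepsilon$, then*

$$N\ \ge\ \min\Big\{\exp(\varepsilon\sqrt t),\ \ \tfrac13\,t^{1/(64\sqrt\varepsilon)}\Big\}.$$

*Proof.* Let $\pi^1,\dots,\pi^N\ge0$ be the columns of $\Pi$, and put $\gamma=\sqrt\varepsilon$. By (1), one column cannot serve both objectives $e^0$ and $e^1$, so $N\ge2$. Let $q=1+1/\ln N$. For $\beta\ge0$, define

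$$\Phi_z(\beta)=\Big(\sum_{c=1}^Nz_c(\beta\pi^c)^q\Big)^{1/q},\qquad\Phi(\beta)=\max_{z\in Q}\Phi_z(\beta).$$

Each $\Phi_z$ is monotone, positively homogeneous and subadditive. By Hölder's inequality and $N^{q-1}=\exp(1)$,

$$\exp(-1)\,\beta\Pi z\le\Phi_z(\beta)\le\beta\Pi z.$$

*Step 1: maximizers of $\Phi_z(\beta)$ are 2-optimal.* All values $\beta\pi^c$ are nonnegative. An improving move of at most two flips therefore either only turns variables on, or replaces one variable by a more valuable one. Both kinds strictly increase $\Phi_z(\beta)$. Thus every maximizer $z$ is 2-optimal and satisfies

$$\beta\Pi z\ge(1-\varepsilon)\operatorname{opt}(\beta).\tag{5}$$

In particular, $\kappa:=\Phi(e^0)$ lies in $[1/3,1]$.

*Step 2: $\Phi$ is nearly additive on small items.* We show that every $I\subseteq[2t]$ with $1\le|I|\le t$ satisfies

$$\kappa-2\gamma\ \le\ \Phi(\mathbf 1_I)/|I|\ \le\ \kappa+3\gamma.\tag{6}$$

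In both cases below, let $z$ maximize $\Phi_z(\beta)$, and put $y=\Pi z$ and $u=y(I)/|I|$. By (1), $y_0+u\le1$.

First take $\beta=(1+\gamma)|I|e^0+\mathbf 1_I$. Then (5) gives

$$(1-\gamma^2)(1+\gamma)\le(1+\gamma)y_0+u\le1+\gamma-\gamma u,$$

so $u\le2\gamma$. Consequently,

$$\Phi(\mathbf 1_I)\le\Phi_z(\beta)\le(1+\gamma)|I|\kappa+y(I)\le|I|(\kappa+3\gamma).$$

Next take $\beta=(1-\gamma)|I|e^0+\mathbf 1_I$. Then (5) gives

$$1-\gamma^2\le(1-\gamma)y_0+u\le1-\gamma y_0,$$

so $y_0\le\gamma$. Consequently,

$$(1-\gamma)|I|\kappa\le\Phi_z(\beta)\le\gamma|I|+\Phi(\mathbf 1_I).$$

These two estimates prove (6).

*Step 3: choice of $I$.* Let $s=(\ln N)/\varepsilon$ and $m_c=\pi^c([2t])$. For $j\in[2t]$, call the entry $\pi^c_j$ *heavy* if it exceeds $m_c/s$, and *light* otherwise. A column has at most $s$ heavy entries. The squares of its light entries sum to at most $m_c^2/s$.

Split the small items into $t$ pairs, and form $I$ by choosing one item from each pair independently and uniformly. For a fixed column, the light mass in $I$ minus the light mass in $[2t]\setminus I$ is a sum of independent random signs. Its squared coefficients sum to at most $m_c^2/s$. By Hoeffding's inequality, it exceeds $2\gamma m_c$ with probability at most $\exp(-2\varepsilon s)=N^{-2}$. We can therefore fix $I$ such that this happens for no column.

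Let $z$ maximize $\Phi_z(\mathbf 1_I)$, and put $y=\Pi z$. By (5) and (1), we have $y([2t]\setminus I)\le\varepsilon t$ and $\sum_cz_cm_c\le t$. The total light mass in $I$ of the columns selected by $z$ is thus at most $\varepsilon t+2\gamma t\le3\gamma t$.

*Step 4: comparison with single items.* Let $h_c$ be the heavy mass of column $c$ in $I$. It has at most $s$ terms, so $h_c^q\le s^{q-1}\sum_{j\in I}(\pi^c_j)^q$. Applying (6) to singletons gives

$$\sum_cz_ch_c^q\le s^{q-1}\sum_{j\in I}\Phi_z(e^j)^q\le s^{q-1}\,t\,(\kappa+3\gamma)^q.$$

By (6) for $I$, Minkowski's inequality and Step 3,

$$t(\kappa-2\gamma)\le\Phi_z(\mathbf 1_I)\le(s^{q-1}t)^{1/q}(\kappa+3\gamma)+3\gamma t.$$

Since $(q-1)/q=1/(1+\ln N)$ and $\kappa-5\gamma\ge1/4$, this yields

$$(t/s)^{1/(1+\ln N)}\le\frac{\kappa+3\gamma}{\kappa-5\gamma}\le1+32\gamma.$$

If $N<\exp(\varepsilon\sqrt t)$, then $t/s\ge\sqrt t$. Taking logarithms gives $\ln t\le64\gamma(1+\ln N)$, which implies the second bound. ■

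For each fixed $\varepsilon\le10^{-4}$ and large $n$, Theorem 4 gives $N\ge n^{\Omega(1/\sqrt\varepsilon)}$. Together with Corollary 1, it shows that three is the smallest level at which knapsack followers have a scheme with ratio one.

## 6 Concluding Remarks

We determined how much a fixed level of the $k$-optimal follower hierarchy can gain from reformulating a packing follower. With an arbitrarily small loss in the integer hull, level three is as strong as polynomial-time approximation over that hull. In the model of Definition 4, higher fixed levels add nothing. Without the loss, or with only two flips, the corresponding statement already fails for a knapsack.

The polynomials in Theorem 1 have high degree, and we make no claim about computational performance. Finding small reformulations of this kind for specific followers is a natural next step.

Two questions remain open. First, Theorem 4 uses $\Pi\ge0$, and we do not know whether levels one and two become as strong as level three when signed coefficients are allowed. Second, we have not treated covering followers, such as the one in the vertex cover experiments of [21]. Proposition 2 discards the units stalled in transit, which is harmless for maximization but can be costly for minimization.
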